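# SHARP LARGE AND MODERATE DEVIATIONS FOR SUPREMA OF SELF-NORMALIZED SCORE PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask which function attains the supremum $\mathcal W_n$ of a self-normalized empirical process when this supremum is unusually large. We consider the contamination scores of a one-parameter exponential family whose sufficient statistic is centered and continuously distributed. Given $\mathcal W_n\ge x$, with $0<x<1$ fixed, the supremum is attained exactly at a linear score with probability tending to one. Its tail is therefore equivalent to that of a single two-sided self-normalized sum, whatever the parameter set. If the statistic is unbounded in both directions, the one-sided result extends to all nondecreasing convex functions with nonpositive mean, under a first moment only. For a compact parameter interval around zero, interior to the natural parameter space, and levels $x_n\to0$, the equivalence holds if $n^{1/4}x_n\to\infty$. It fails if $n^{1/4}x_n$ has a finite positive limit, and we compute the limiting ratio.

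*AMS subject classifications.* Primary 60F10; secondary 60E15, 62F05.

*Key words and phrases.* Self-normalized empirical processes, contamination, Student's statistic, convex regression, sharp large deviations, moderate deviations.

## 1. Introduction and main results

Let $T,T_1,T_2,\dots$ be independent real random variables with common law $P$ and distribution function $F$. Throughout the paper, we assume that

$$F\text{ is continuous},\qquad \mathbb E|T|<\infty,\qquad \mathbb E[T]=0.\tag{1.1}$$

Denote by $P_n$ the empirical measure. For a function $f$ and a class $\mathcal G$, set

$$W_n(f)=\frac{P_n(f)}{\sqrt{P_n(f^2)}},\qquad \mathcal W_n(\mathcal G)=\sup_{f\in\mathcal G}W_n(f),$$

with $0/0=0$. We write $t$ for the identity function, so that $W_n(t)$ is an increasing function of Student's statistic. Let $l(\gamma)=\log\mathbb E[e^{\gamma T}]$, let $\Gamma$ be a set of nonzero reals on which $l$ is finite, and define

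$$\mathcal F=\{t,-t\}\cup\{f_\gamma:\gamma\in\Gamma\},\qquad f_\gamma=e^{\gamma t-l(\gamma)}-1.\tag{1.2}$$

The function $f_\gamma$ is the score for testing whether $P$ is contaminated by its exponential tilt with parameter $\gamma$.

Shao [14] proved that $n^{-1}\log\mathbb P(W_n(f)\ge x)\to-I_f(x)$ when $f(T)$ is centered and continuously distributed. The rate $I_f$ is recalled in Section 2. For $\Gamma=[m,M]\setminus\{0\}$, with $m<0<M$ and $l$ finite on $[2m,2M]$, Bercu, Gassiat and Rio [1] showed that the rate for $\mathcal W_n(\mathcal F)$ is $\inf_{f\in\mathcal F}I_f(x)$. Their theorem does not say which score produces the deviation, nor what the search over $\gamma$ costs beyond the logarithmic scale.

More precise asymptotics are known for a single self-normalized sum; see Jing, Shao and Wang [9], Wang [16] and Borovkov [4]. We also refer to Liu, Shao, Shi and Xu [11] for maxima of partial sums and to Dembo and Shao [5] for logarithmic results on linear classes. For score processes, the usual approximation is the tube formula for the Gaussian limit, as in Pilla and Loader [12]. It suggests that the supremum has a tail larger than that of one coordinate by a factor of order $x\sqrt n$. Our first result, proved in Section 3, shows that at a fixed level the true factor tends to one.

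**THEOREM 1.1.** *Assume (1.1) and let $\mathcal F$ be given by (1.2). For any $x$ in $(0,1)$,*

$$\inf_{f\in\mathcal F}I_f(x)=\min\big(I_t(x),I_{-t}(x)\big)\tag{1.3}$$

*and*

$$\lim_{n\to\infty}\mathbb P\big(\mathcal W_n(\mathcal F)=|W_n(t)|\ \big|\ \mathcal W_n(\mathcal F)\ge x\big)=1.\tag{1.4}$$

*In particular, $\mathbb P(\mathcal W_n(\mathcal F)\ge x)\sim\mathbb P(|W_n(t)|\ge x)$.*

The set $\Gamma$ need not be bounded and the scores need not be square integrable. For example, if $T$ is standard normal, $W_n(t)$ is distributed as a coordinate of a uniform point on the unit sphere of $\mathbb R^n$. Hence, even for $\Gamma=\mathbb R\setminus\{0\}$,

$$\mathbb P(\mathcal W_n(\mathcal F)\ge x)\sim\frac{2(1-x^2)^{(n-1)/2}}{x\sqrt{2\pi n}}.$$

The reason for Theorem 1.1 is convexity, and the phenomenon extends to a nonparametric class. Let $U=\{0<F<1\}=(a_-,a_+)$. Denote by $\mathcal K$ the cone of all nondecreasing convex functions $u:U\to\mathbb R$ with $\mathbb E[u(T)]\le0$. It contains the score of every contamination with a nondecreasing convex likelihood ratio.

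**THEOREM 1.2.** *Assume (1.1) and let $x\in(0,1)$. Then*

$$\lim_{n\to\infty}\frac1n\log\mathbb P(\mathcal W_n(\mathcal K)\ge x)=-I_t(x).\tag{1.5}$$

*If, moreover, $U=\mathbb R$, then*

$$\lim_{n\to\infty}\mathbb P\big(\mathcal W_n(\mathcal K)=W_n(t)\ \big|\ \mathcal W_n(\mathcal K)\ge x\big)=1,\tag{1.6}$$

*so that $\mathbb P(\mathcal W_n(\mathcal K)\ge x)\sim\mathbb P(W_n(t)\ge x)$.*

Some condition on the support is needed for (1.6); see Remark 3.4. In Section 4, we let the level tend to zero and find the scale at which the search over $\gamma$ starts to have a cost. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**THEOREM 1.3.** *Assume (1.1). Let $\Gamma=[m,M]\setminus\{0\}$, where $m<0<M$ and $l$ is finite in a neighborhood of $[m,M]$. Normalize $T$ by $\mathbb E[T^2]=1$ and define $\sigma>0$ by*

$$\sigma^2=\mathbb E[T^4]-(\mathbb E[T^3])^2-1.$$

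*If $x_n>0$, $x_n\to0$ and $\sigma\sqrt n\,x_n^2\to\beta\in(0,\infty]$, then*

$$\lim_{n\to\infty}\frac{\mathbb P(\mathcal W_n(\mathcal F)\ge x_n)}{\mathbb P(|W_n(t)|\ge x_n)}=\Phi(\beta)+\frac{\varphi(\beta)}{\beta},\tag{1.7}$$

*where the right-hand side equals $1$ for $\beta=\infty$.*

The limit exceeds one for every finite $\beta$ and tends to infinity as $\beta\to0$. The transition for $\sqrt n\,\mathcal W_n(\mathcal F)$ thus occurs at height $n^{1/4}$. We do not treat the levels $x_n=o(n^{-1/4})$.

Several earlier ideas enter the proofs. The quadratic linearization of $W_n(f)$ is a form of the one in [14]. Van Zwet [15] showed that increasing convex transformations increase skewness, and the favorable effect of right skewness on self-normalized upper tails appears in Bercu and Touati [2] and in [16]. We count sign changes in the manner of Karlin and Novikoff [10], and we use the optimality conditions of convex regression as in Groeneboom, Jongbloed and Wellner [8]. The limit in (1.7) is a constant of the type studied by Piterbarg [13].

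## 2. The rate function

Fix $x$ in $(0,1)$ and set $\rho=1-x^2$. For any function $f$,

$$\inf_{c\ge0}P_n(1-cf)^2=1-(W_n(f))_+^2.\tag{2.1}$$

Hence, for a cone $\mathcal G$, we have $\mathcal W_n(\mathcal G)\ge x$ if and only if $\inf_{u\in\mathcal G}P_n(1-u)^2\le\rho$. For our classes this infimum is upper semicontinuous in the observations, hence measurable.

We equip the probability measures on $U$ with a metric for weak convergence. Let $\operatorname{Ent}(Q)$ be the relative entropy with respect to $P$; it has compact level sets. By the usual duality [6], we may define

$$J(u)=\inf\{\operatorname{Ent}(Q):Q(1-u)^2\le\rho\}=\sup_{\lambda\ge0}\big\{\lambda x^2-\log P(e^{\lambda(2u-u^2)})\big\}.\tag{2.2}$$

After a change of variables, Shao's rate reads $I_f(x)=\inf_{c>0}J(cf)$.

Suppose that $u\in\mathcal K$ and $J(u)<\infty$. Then $u$ is nonconstant, so it is strictly increasing except possibly where it equals its negative minimum. Thus $u(T)$ has no positive atom, and $P((1-u)^2<\rho)>0$. Moreover, $P(1-u)^2\ge1$. It follows that the supremum in (2.2) is attained at some $\lambda>0$, and that the infimum is attained only at the measure $Q_u$ given by

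$$dQ_u=Z^{-1}e^{-\lambda(1-u)^2}dP,\qquad Q_u(1-u)^2=\rho.\tag{2.3}$$

The following compactness lemma is proved in Appendix A.

**LEMMA 2.1.** *Let $Q_n\to Q$ with $Q\ll P$, and let $u_n\in\mathcal K$ be such that $Q_n(1-u_n)^2$ is bounded. Along a subsequence, $u_n$ converges locally uniformly on $U$ to some $u\in\mathcal K$, and $Q(1-u)^2\le\liminf Q_n(1-u_n)^2$.*

Set $I=\inf_{u\in\mathcal K}J(u)$. It is finite, as we see by taking $u=t/y$ with $y>0$ in the support of $P$. Call a pair $(Q,u)$ *optimal* if $u\in\mathcal K$, $Q(1-u)^2\le\rho$ and $\operatorname{Ent}(Q)=I$. By Lemma 2.1, the optimal pairs form a nonempty compact set. Since $P$ belongs to no optimal pair, $I>0$. For $a$ in $U$, let

$$h_a(y)=(y-a)_+-\mathbb E(T-a)_+.$$

**PROPOSITION 2.2.** *If $(Q,u)$ is optimal, then $u=ct$ with $c>0$, $Q(1-u)^2=Q(1-u)=\rho$, and*

$$D(a):=Q\big((1-u)h_a\big)<0\qquad\text{for all }a\in U.\tag{2.4}$$

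*In particular, $I=I_t(x)$ and $I_f(x)\ge I_t(x)$ for all $f$ in $\mathcal K$.*

PROOF. Necessarily $Q=Q_u$. If $v\in\mathcal K$ satisfied $Q(1-v)^2<\rho$, then $(Q,v)$ would be optimal, in contradiction with (2.3). Hence $u$ minimizes $Q(1-v)^2$ over $\mathcal K$.

Varying the scale of $u$ gives $Q((1-u)u)=0$, that is, $Q(1-u)=\rho$. Consequently $P(u)=0$, since otherwise adding a small positive constant would improve $u$. The function $h_a$ belongs to $\mathcal K$, and to $L^2(Q)$ because $(y-a)_+\le C(1+|u(y)|)$. Adding a small multiple of $h_a$ to $u$ gives $D(a)\le0$.

Let $\chi=Z^{-1}(1-u)e^{-\lambda(1-u)^2}$. This function is bounded and $P(\chi)=\rho$. Therefore

$$D(a)=P\big((\chi-\rho)(t-a)_+\big),\qquad D'(a)=-P\big((\chi-\rho)\mathbb 1_{t>a}\big)=P\big((\chi-\rho)\mathbb 1_{t<a}\big).$$

On $(-\infty,1]$, the map $s\mapsto(1-s)e^{-\lambda(1-s)^2}$ increases strictly from $0$ and then decreases strictly to $0$. It is negative beyond $1$. Thus there are $s_1\le s_2$ such that $\chi\ge\rho$ exactly where $s_1\le u\le s_2$, with equality only where $u\in\{s_1,s_2\}$.

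Suppose that $D(a)=0$. Then $a$ maximizes $D$, so $D'(a)=0$, which rules out $u(a)<s_1$. Hence $\chi-\rho$ changes sign at most once on $(a,a_+)$, and its product with some nonzero affine function is nonnegative there. But $D(a)=D'(a)=0$ means that $\chi-\rho$ is orthogonal to all affine functions on $(a,a_+)$. It follows that $\chi=\rho$ almost surely on this interval. This is impossible, since $u$ is strictly increasing near $a_+$ and $P$ has no atom. We have proved (2.4).

Finally, let $B$ be a compact interval in $U$ and $v=\int_Bh_a\,u''(da)$. For $0\le s\le1$, the function $u-sv$ belongs to $\mathcal K$. Therefore

$$0\le Q((1-u)v)=\int_BD(a)\,u''(da),\tag{2.5}$$

which forces $u''(B)=0$. So $u$ is affine. Being centered, nondecreasing and nonconstant, it equals $ct$ with $c>0$. □

Applying Proposition 2.2 to $T$ and to $-T$ gives (1.3). Next, set $r_\gamma=f_\gamma/\gamma$ for $\gamma>0$ and $r_0=t$. For $\gamma'>\gamma$, $r_{\gamma'}$ is a centered increasing convex function of $r_\gamma$. Applying the proposition to $r_\gamma(T)$, we obtain

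$$I_{r_{\gamma'}}(x)\ge I_{r_\gamma}(x)\qquad\text{whenever }0\le\gamma\le\gamma'\text{ and }l(\gamma')<\infty.\tag{2.6}$$

## 3. Large deviations

Set $\pi_n=\mathbb P(W_n(t)\ge x)$, and call a sequence of events *negligible* if its probability is $o(\pi_n)$. Let $\mathcal Q$ be the compact set of optimal measures. Choose $0<c_1<c_2$ such that all optimal slopes lie in $(c_1,c_2)$.

Let $\mathcal C$ be the closure of $\{Q:\inf_{u\in\mathcal K}Q(1-u)^2\le\rho\}$. By Lemma 2.1, $\operatorname{Ent}\ge I$ on $\mathcal C$, with equality only on $\mathcal Q$. Sanov's theorem [6] gives the upper bound in (1.5). Cramér's theorem, applied to $(1-cT)^2$ with $c$ optimal, gives $\liminf n^{-1}\log\pi_n\ge-I$. This proves (1.5), together with $n^{-1}\log\pi_n\to-I$. Sanov's bound on closed subsets of $\mathcal C$ also shows that, for every $\eta>0$,

$$\{\mathcal W_n(\mathcal K)\ge x,\ \operatorname{dist}(P_n,\mathcal Q)\ge\eta\}\quad\text{is negligible}.\tag{3.1}$$

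Call a sequence $(Q_n,u_n)$, with $Q_n$ finitely supported and $u_n\in\mathcal K$, *critical* if there is an optimal pair $(Q,ct)$ such that

$$Q_n\to Q,\qquad u_n\to ct\text{ locally uniformly},\qquad Q_n(1-u_n)^2\to\rho.$$

Lemma 2.1, Proposition 2.2 and extraction of subsequences give the following principle.

**(C)** *If a property holds eventually along every critical sequence, then there is $\eta>0$ such that it holds for all pairs $(P_n,u)$ with $u\in\mathcal K$, $\operatorname{dist}(P_n,\mathcal Q)<\eta$ and $P_n(1-u)^2\le\rho+\eta$.*

So far, the best function is only known to be nearly linear. We remove its curvature in two steps, first to the right of a fixed point and then in the far left tail.

For finite $b$ in $[a_-,a_+)$, let $\mathcal K_b$ be the cone of functions of $\mathcal K$ that are affine on $(b,a_+)$. Let $\mathcal E=\{cr_\gamma:c\ge0,\ \gamma\ge0,\ l(\gamma)<\infty\}$.

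**LEMMA 3.1.** *Let $(Q_n,u_n)$ be critical. Assume either that $U=\mathbb R$, or that all $u_n$ belong to $\mathcal E$. Set $v_n=\int_{(b,a_+)}h_a\,u_n''(da)$. Then $u_n-v_n\in\mathcal K_b$ and, for large $n$,*

$$Q_n(1-u_n+v_n)^2\le Q_n(1-u_n)^2.$$

PROOF. By convexity, the one-sided derivatives of $u_n$ converge to $c$ on $U$. If $u_n$ is a multiple of $r_{\gamma_n}$, this forces $\gamma_n\to0$, and then $u_n'\to c$ uniformly on bounded subsets of $\mathbb R$. In both cases, $u_n(b)\to cb$ and $u_n'(b+)\to c$.

Write $v_n=w_n-P(w_n)$, where $u_n-w_n$ is obtained by continuing $u_n$ beyond $b$ along its right tangent. This shows that $u_n-v_n\in\mathcal K_b$. Since $u_n-w_n$ lies above that tangent and $P(u_n)\le0$,

$$0\le P(w_n)\le bu_n'(b+)-u_n(b)\to0.$$

Hence $\bar u_n=u_n-v_n/2$ is nondecreasing, converges locally uniformly to $ct$, and satisfies $|\bar u_n|\le|u_n|+C$. By uniform integrability, $Q_n(1-\bar u_n)\to\rho$. With $D_n(a)=Q_n((1-\bar u_n)h_a)$, we have

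$$Q_n(1-u_n+v_n)^2-Q_n(1-u_n)^2=2\int_{(b,a_+)}D_n(a)\,u_n''(da).\tag{3.2}$$

If $a_+$ is finite, let $b'=a_+$. Otherwise, take $b'>\max(b,1/c)$. In the latter case, for large $n$, we have $\bar u_n\ge1$ on $[b',\infty)$, and hence $D_n\le0$ there. In both cases, the functions $(1-\bar u_n)(t-a)_+$ with $a\ge b$ are bounded above by a constant. Therefore $D_n\le C$, and Fatou's lemma for weak convergence gives

$$\limsup_n D_n(a_n)\le D(a)\qquad\text{if }b\le a_n\to a\in U.$$

If $U=\mathbb R$, it follows from (2.4) that $D_n<0$ on $[b,b']$ for large $n$, so (3.2) is nonpositive. If $u_n\in\mathcal E$, then $u_n''=\gamma_nu_n'$, and the integral in (3.2) is at most $\gamma_n\int_b^{b'}D_nu_n'\,da$. By Fatou's lemma, the upper limit of this last integral is at most $c\int_b^{b'}D\,da<0$. □

The left tail is more delicate, because a single observation can create curvature there, at a cost that Sanov's theorem does not detect. We need a comparison with $\pi_n$ itself. Set

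$$p_k(r)=\mathbb P\Big(\min_{0\le c\le c_2}\sum_{i=1}^k(1-cT_i)^2\le r\Big).$$

**LEMMA 3.2.** *There are $A,\theta>0$ such that, for large $n$, $1\le k<n$ and $j\ge2Ak$,*

$$p_{n-k}(n\rho-j)\le e^{-\theta j}\pi_n.$$

PROOF. The Loomis–Whitney inequality for product measures [7] states that $P^{k+1}(B)^k\le P^k(B')^{k+1}$ if every projection of $B$ onto $k$ coordinates lies in $B'$. Hence $p_k(r)^{1/k}$ is nonincreasing in $k$.

Choose $A$ such that $\mathbb P((1+c_2|T|)^2\le A)\ge e^{-I/8}$, and let $\ell=\lfloor j/A\rfloor\ge2k$. Adding $\ell$ observations and using $p_n(n\rho)\le\pi_n\le e^{-nI/2}$, we find

$$e^{-\ell I/8}p_{n-k}(n\rho-j)\le p_{n-k+\ell}(n\rho)\le\pi_n^{1+\ell/(2n)}\le\pi_ne^{-\ell I/4}.$$

As $\ell\ge j/(2A)$, we may take $\theta=I/(16A)$. □

**LEMMA 3.3.** *If $a_-=-\infty$, then*

$$\lim_{b\to-\infty}\limsup_{n\to\infty}\frac1{\pi_n}\mathbb P\big(\mathcal W_n(\mathcal K_b)\ge x,\ \mathcal W_n(\mathcal K_b)>W_n(t)\big)=0.$$

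PROOF. By monotonicity, we may take $b=-L/c_1$, where $L\ge2$ is an integer with $L^2\ge2A$. We work on the event in the statement. By (3.1) and (C), we may assume that every $u\in\mathcal K_b$ with $P_n(1-u)^2\le\rho+\eta$ has the form $ct+d$ on $[b,a_+)$, with

$$c_1\le c\le c_2,\qquad-\rho/2\le d\le0,\qquad P_n(1-u)^2\ge\rho/2.\tag{3.3}$$

Here $d\le0$ follows from $u\ge ct+d$ and $P(u)\le0$. These functions are $c_2$-Lipschitz. By the Arzelà–Ascoli theorem and dominated convergence, $P_n(1-u)^2$ has a minimizer $g$ in $\mathcal K_b$. Let $c,d$ be its coefficients in (3.3). Varying the scale of $g$, we get

$$\rho_n:=P_n(1-g)^2=P_n(1-g)\in[\rho/2,\rho].$$

If $g$ were affine, then $P_n(1-ct)^2=\rho_n+2d\rho_n+d^2\le\rho_n$, which contradicts $\mathcal W_n(\mathcal K_b)>W_n(t)$. So the support of $g''$ has a largest point $a\le b$.

The continuous function $s\mapsto P_n((1-g)h_s)$ is nonpositive for $s\le b$. As in (2.5), it vanishes on the support of $g''$. Its left derivative at $a$ is therefore nonnegative. With $S=\{i:T_i<a\}$, this means that

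$$\Sigma:=\sum_{i\in S}(1-g(T_i))\ge n\rho_nF(a)>0.\tag{3.4}$$

Set $k=|S|\ge1$, $\Delta=\sum_{i\in S}(1-g(T_i))^2$ and $j=\lfloor\Delta\rfloor$. Since $g(a)\le-L$, we have $n\rho_n\ge\Delta\ge L\Sigma\ge L^2k$. Together with (3.4), this gives

$$k<n,\qquad j\ge L^2k,\qquad F(T_i)\le\frac{4j}{n\rho L}\quad\text{for all }i\in S.\tag{3.5}$$

Moreover, $\Sigma\le n\rho_n/2$ and $-\rho_n\le d\le0$, so that

$$\sum_{i\notin S}(1-cT_i)^2=n\rho_n-\Delta+2d(n\rho_n-\Sigma)+(n-k)d^2\le n\rho-j.\tag{3.6}$$

For fixed $S$ and $j$, conditions (3.5) and (3.6) involve disjoint sets of observations, and the variables $F(T_i)$ are uniform. By Lemma 3.2, the probability under study is at most

$$o(\pi_n)+\pi_n\sum_{j\ge L^2}\sum_{k\ge1}\binom nk\Big(\frac{4j}{n\rho L}\Big)^ke^{-\theta j}\le o(\pi_n)+\pi_n\sum_{j\ge L^2}\exp\Big(\frac{4j}{\rho L}-\theta j\Big).$$

The last sum tends to zero as $L\to\infty$. □

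PROOF OF THEOREMS 1.1 AND 1.2. It remains to prove (1.4) and (1.6). Let $\mathcal G=\mathcal E$, or let $\mathcal G=\mathcal K$ with $U=\mathbb R$. We claim that

$$\{\mathcal W_n(\mathcal G)\ge x,\ \mathcal W_n(\mathcal G)>W_n(t)\}\quad\text{is negligible}.\tag{3.7}$$

Apply Lemma 3.1, through (C) and (3.1), to near minimizers of $P_n(1-u)^2$ in $\mathcal G$. For fixed $b$, outside a negligible event, $\mathcal W_n(\mathcal G)\ge x$ implies $\mathcal W_n(\mathcal G)\le\mathcal W_n(\mathcal K_b)$. If $a_-=-\infty$, then (3.7) follows from Lemma 3.3. Otherwise $\mathcal G=\mathcal E$, and we take $b=a_-$. The function $u_n-v_n$ of Lemma 3.1 is then affine and centered, hence a nonnegative multiple of $t$, and (3.7) follows again.

The case $\mathcal G=\mathcal K$ gives (1.6). The case $\mathcal G=\mathcal E$, applied to both $T$ and $-T$, gives (1.4). □

**REMARK 3.4.** Let $T$ be uniform on $(-1,1)$. By Lemma B.1, all optimal slopes are below $1/2$ when $x$ is small. Up to negligible events, $\{W_n(t)\ge x\}$ is then the increasing event $\{\min_{0\le c\le1/2}P_n(1-ct)^2\le\rho\}$, and on it the least squares slope $\hat c$ is at most $1/2$. By Harris's inequality, some observation exceeds $1-1/(2n)$ with conditional probability at least $1-e^{-1/4}+o(1)$. In that case,

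$$P_n\big((1-\hat ct)h_{1-1/n}\big)\ge\frac{1-\rho}{4n^2}>0,$$

so that $\mathcal W_n(\mathcal K)>W_n(t)$. Thus (1.6) fails for this law.

## 4. Moderate deviations

We now work under the assumptions of Theorem 1.3. We write $x=x_n$ and keep the definitions of $\pi_n$ and of negligible events. The letters $C$ and $\kappa$ denote positive constants which may change from line to line. Set

$$\varepsilon=n^{-1/4},\qquad N=n^\delta,\qquad\gamma_n=\max(C_1x,\varepsilon N),\qquad\beta_n=\sigma\sqrt n\,x^2,$$

where $C_1\ge1$ is a large constant. Note that $x\ge\kappa\varepsilon$. We write $\tilde O(\varepsilon^k)$ for $O(\varepsilon^kN^p)$ with an exponent $p$ independent of $\delta$. We fix $\delta>0$ so small that all the terms $\tilde O(\varepsilon)$ below tend to zero.

Let $\mu_3=\mathbb E[T^3]$ and $q=t^2-\mu_3t-1$. Then

$$P(q)=P(tq)=0,\qquad P(q^2)=P(t^2q)=\sigma^2,$$

and $\sigma>0$ because $P$ has no atom. Set $V=\sqrt n\,P_n(q)/\sigma$.

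For small $\gamma$, let $Y_\gamma=r_\gamma/\sqrt{P(r_\gamma^2)}$, and denote derivatives in $\gamma$ by dots. The $k$th derivative is bounded by $C_k(1+|t|)^{k+1}e^{\gamma|t|}$. Any given moment of it is therefore bounded for $\gamma$ small enough. In addition,

$$Y_0=t,\qquad\dot Y_0=q/2,\qquad P(\dot Y_\gamma)=P(Y_\gamma\dot Y_\gamma)=0.\tag{4.1}$$

The proof rests on two lemmas, established in Appendices B and C.

**LEMMA 4.1.** *For large $n$, there is a finite set $\mathcal N_n$ of pairs $(\gamma,Q)$ such that $0\le\gamma\le\gamma_n$, $dQ/dP\le C$ and*

$$\Big\|\frac{dQ}{dP}-1-x_QY_\gamma\Big\|_{L^2(P)}\le Cx^2\gamma_n,\qquad x_Q=x(1+O(\gamma_n)),\tag{4.2}$$

*with the following property. Let $E_{\gamma,Q}$ be events with $Q^n(E_{\gamma,Q}^c)=O(n^{-6})$ uniformly. Outside a negligible event, for every $\gamma'\in[0,M]$ with $W_n(r_{\gamma'})\ge x$, there is $(\gamma,Q)\in\mathcal N_n$ such that $|\gamma-\gamma'|\le n^{-3}$ and $E_{\gamma,Q}$ occurs.*

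Define $E_0=\{\max_{i\le n}|T_i|\le N\}$ and

$$E=E_0\cap\big\{|P_n(t^k)-P(t^k)-xP(t^{k+1})|\le\varepsilon^2N^3\text{ for }1\le k\le4\big\}.$$

**LEMMA 4.2.** *Assume that $x\le\varepsilon N$ and set $\omega=N^{-5}$. There are numbers $B_n>0$ such that, uniformly for $|v|\le N^4$ and $|w|\le N^9$,*

$$\mathbb P\Big(E_0,\ W_n(t)\ge x-\frac w{nx},\ v\le V<v+\omega\Big)\sim B_n\,\omega\,\varphi(v)e^w.$$

*For bounded $v$ and $w$, the same holds with $E$ in place of $E_0$.*

PROOF OF THEOREM 1.3. We first study $\mathcal W_n^+=\max_{0\le\gamma\le M}W_n(r_\gamma)$. We shall use the Marcinkiewicz–Zygmund inequality in the form

$$Q^n\big(|P_n(f)-Q(f)|>\varepsilon^2N\big)\le C_p\,Q(|f|^p)\,n^{-6},\qquad p=6/\delta.\tag{4.3}$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $x\ge\varepsilon N$.* Here $\gamma_n=C_1x$ and $\varepsilon^2N=o(x^2)$. For $(\gamma,Q)$ in $\mathcal N_n$, (4.1) and (4.2) give

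$$Q(Y_\gamma)\sim x,\qquad Q(Y_\gamma^2)\to1,\qquad Q(\dot Y_\gamma)=O(x^3),\qquad Q(Y_\gamma\dot Y_\gamma)\sim\sigma^2x/2.$$

Let $E_{\gamma,Q}$ be the event that, for all $\gamma'\ge0$ with $|\gamma'-\gamma|\le n^{-3}$, the four corresponding empirical means at $\gamma'$ are within $2\varepsilon^2N$ of these values. Its complement has $Q^n$-probability $O(n^{-6})$. Indeed, (4.3) applies at $\gamma$, and the oscillation in $\gamma'$ is $O(n^{-3})$ in $L^p(Q^n)$. On $E_{\gamma,Q}$, the derivative of $W_n(Y_{\gamma'})$ has the sign of

$$P_n(\dot Y_{\gamma'})P_n(Y_{\gamma'}^2)-P_n(Y_{\gamma'})P_n(Y_{\gamma'}\dot Y_{\gamma'})=-(\sigma^2/2+o(1))x^2<0.$$

No positive maximizer can have a negative derivative. By Lemma 4.1, the event $\{\mathcal W_n^+\ge x,\ \mathcal W_n^+>W_n(t)\}$ is negligible. Hence $\mathbb P(\mathcal W_n^+\ge x)\sim\pi_n$.

*Case 2: $x\le\varepsilon N$.* By (4.2), $Q(t^k)=P(t^k)+xP(t^{k+1})+O(\varepsilon^2N^2)$. Thus (4.3) and the exponential tails of $T$ give $Q^n(E^c)=O(n^{-6})$. By Lemma 4.1, up to a negligible event, we may work on $E$ and restrict $\gamma$ to $[0,\varepsilon N^4]$.

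For such $\gamma$, we have on $[-N,N]$

$$Y_\gamma=t+\gamma q/2+\gamma^2q_3+\gamma^3q_4+\tilde O(\varepsilon^4),$$

where $q_j$ is a centered polynomial of degree at most $j$. Since $P(Y_\gamma^2)=1$, the polynomial $q^2/4+2tq_3$ is centered, so $P(tq_3)=-\sigma^2/8$. On $E$, it follows that

$$\begin{aligned}P_n(Y_\gamma)&=P_n(t)+\gamma P_n(q)/2-\gamma^2\sigma^2x/8+\tilde O(\varepsilon^4),\\ P_n(Y_\gamma^2)&=P_n(t^2)+\gamma\sigma^2x+\tilde O(\varepsilon^3).\end{aligned}$$

We also have $P_n(t)=x+\tilde O(\varepsilon^2)$, $P_n(t^2)=1+\tilde O(\varepsilon)$ and $|V|\le CN^3$. Setting $s=\sigma\sqrt n\,x\gamma/2$, we obtain

$$nx\big(W_n(r_\gamma)-W_n(t)\big)=s(V-\beta_n)-s^2/2+\tilde O(\varepsilon).$$

The quadratic is maximized over $s\ge0$ at $(V-\beta_n)_+$, which lies in the permitted range. Hence, on $E$,

$$\max_{0\le\gamma\le\varepsilon N^4}W_n(r_\gamma)=W_n(t)+\frac{(V-\beta_n)_+^2/2+\tilde O(\varepsilon)}{nx}.\tag{4.4}$$

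We now sum Lemma 4.2 over $v\in\omega\mathbb Z$. For upper bounds we use $|v|\le N^4$. For lower bounds we use $|v|\le K$ and then let $K\to\infty$. The choice $w=0$ gives $\pi_n\sim B_n$. The choice $w=(v-\beta_n)_+^2/2\pm o(1)$, dictated by (4.4), then gives

$$\frac{\mathbb P(\mathcal W_n^+\ge x)}{\pi_n}\longrightarrow\int_{\mathbb R}\varphi(v)e^{(v-\beta)_+^2/2}\,dv=\Phi(\beta)+\frac{\varphi(\beta)}\beta.$$

The Riemann sums converge because $\beta_n\ge\kappa$, so that their integrands are bounded by $Ce^{-\kappa|v|}$.

The same limit holds for the supremum $\mathcal W_n^-$ associated with $-T$, which has the same $\sigma$. In both cases above, $\mathcal W_n^+\ge x$ implies $P_n(t)>0$ outside a negligible event, and the opposite sign holds for $\mathcal W_n^-$. The two events therefore intersect with probability $o(\mathbb P(|W_n(t)|\ge x))$. Adding their probabilities gives (1.7). □

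## APPENDIX A

PROOF OF LEMMA 2.1. As $Q$ has no atom, there are $y_1<y_2$ in $U$ with $Q(t<y_1)>0$ and $Q(t>y_2)>0$. The $Q_n$-measures of these open sets are eventually bounded away from zero. By monotonicity and the bound on $Q_n(1-u_n)^2$, we get $-C\le u_n(y_1)\le u_n(y_2)\le C$. Convexity then gives $u_n\ge-C(1+|t|)$ on $U$. Since $P(u_n)\le0$,

$$(u_n(y))_+(1-F(y))\le P((u_n)_+)\le P((u_n)_-)\le C.$$

The convex functions $u_n$ are thus locally bounded, and a subsequence converges locally uniformly to a nondecreasing convex function $u$. Fatou's lemma gives $P(u)\le0$. Finally, $Q_n(\zeta(1-u_n)^2)\to Q(\zeta(1-u)^2)$ for every continuous $\zeta:U\to[0,1]$ with compact support. We conclude by letting $\zeta$ increase to $1$. □

## APPENDIX B

We begin with a uniform expansion of the rate. The cubic term in (B.1) is the familiar skewness correction; compare [16].

**LEMMA B.1.** *Let $P(Y)=0$, $P(Y^2)=1$ and $P(Y^4)\le B$. For small $x$ and all $c>0$, with constants depending only on $B$,*

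$$I_Y(x)=x^2/2+x^3P(Y^3)/3+O(x^4),\tag{B.1}$$

$$J(cY)\ge I_Y(x)+\kappa\min\big((c-x)^2,x^2\big)-Cx^4.\tag{B.2}$$

*If $\eta\ge x$ is small and $|c-x|\le\eta x$, the supremum defining $J(cY)$ is attained at $\lambda=1/2+O(\eta)$.*

PROOF. Let $G(\lambda,c)$ be the expression maximized in (2.2) for $u=cY$, and set $I^0=x^2/2+x^3P(Y^3)/3$. For $0\le\lambda\le1$, the map $s\mapsto e^{\lambda(2s-s^2)}$ has a uniformly bounded fourth derivative. Hence, for $c$ below a small constant $c_0$,

$$G(\lambda,c)=\lambda x^2-(2\lambda^2-\lambda)c^2-(4\lambda^3/3-2\lambda^2)c^3P(Y^3)+O(c^4).$$

For $x/2\le c\le2x$, the choice $\lambda=x/(2c)$ gives

$$G=I^0+\frac{x(c-x)^2}{2c}+\frac{x^2(c-x)}2P(Y^3)+O(x^4).$$

For $c\le x/2$ take $\lambda=1$, and for $2x\le c\le c_0$ take $\lambda=1/4$. In both cases $G\ge2x^2/3$. For $c\ge c_0$, the bound $e^{-s}\le1-s+s^2/2$ on $[0,\infty)$ gives $J(cY)\ge c^4/(2P(1-cY)^4)\ge\kappa$. This proves (B.2) with $I^0$ in place of $I_Y(x)$.

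If $|c-x|\le\eta x$ and $|d|\le1/2$, then

$$G(1/2+d,c)-G(1/2,c)=-2c^2d^2+O(\eta x^2|d|+x^4).$$

By concavity, the maximizer has $d=O(\eta)$. Taking $c=\eta=x$ yields $J(xY)=I^0+O(x^4)$, which gives (B.1) and (B.2). □

PROOF OF LEMMA 4.1. Define $\bar x>0$ by $n\bar x^2=nx^2-1$, so that $\bar x=x+O(x^3)$. In this proof, $J$, $I_f$ and $Q_g$ refer to the level $\bar x$. Set $R_n(g)=nP_n(2g-g^2)-n\bar x^2$.

We first bound $\pi_n$ from below. Let $g=ct$ be optimal. By Lemma B.1, $c=x+O(x^2)$ and $\lambda\to1/2$. Under $Q_g$, the function $2g-g^2$ has mean $\bar x^2$, variance $(4+o(1))x^2$ and third absolute moment $O(x^3)$. The Berry–Esseen theorem gives $Q_g^n(1\le R_n(g)\le2)\ge\kappa/(x\sqrt n)$. By (2.1), $R_n(g)\ge1$ implies $W_n(t)\ge x$. Changing the measure, we obtain for large $n$

$$\pi_n\ge n^{-1/2}e^{-nI_t}.\tag{B.3}$$

Next, we discretize the class. Choose $y<0$ in $U$. Since $l\ge0$, we have $r_\gamma\le-\kappa$ on $(-\infty,y]$ for all $\gamma$ in $[0,M]$. Thus, outside an event of probability $O(e^{-\kappa n})$, which is negligible by (B.1) and (B.3),

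$$\max_i|T_i|\le n,\qquad\kappa\le P_n(r_\gamma^2)\le e^{Cn}\quad\text{for all }\gamma\in[0,M].$$

From $r_\gamma=\int_0^{t-l(\gamma)/\gamma}e^{\gamma s}\,ds$, we get $|\dot r_\gamma|\le C(1+|t|)(1+|r_\gamma|)$. Hence $\gamma\mapsto W_n(r_\gamma)$ is $Cn$-Lipschitz.

Suppose that $W_n(r_{\gamma'})\ge x$. Round $\gamma'$ down to a point $\gamma$ of $n^{-3}\mathbb Z$, and round $x/\sqrt{P_n(r_\gamma^2)}$ down to a number $c$ with $\log c\in n^{-1}\mathbb Z$. Then $g=cr_\gamma$ satisfies $P_n(2g-g^2)\ge x^2-Cn^{-2}$, so that $R_n(g)\ge0$. These functions $g$ belong to a deterministic set of cardinality $O(n^5)$.

Call such a function *central* if $\gamma\le\gamma_n$ and $g=c'Y_\gamma$ with $|c'-\bar x|\le x\gamma_n$. By (4.1), the derivative of $P(Y_\gamma^3)$ at zero is $3\sigma^2/2>0$. If $\gamma>\gamma_n$ and $C_1$ is large enough, (2.6) and (B.1) give

$$J(g)\ge I_{r_{\gamma_n}}\ge I_t+\kappa x^3\gamma_n.$$

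The same lower bound on $J(g)$ holds for the other noncentral functions, by (B.2) and (2.6). Now $nx^3\gamma_n\ge\kappa N$, and $\mathbb P(R_n(g)\ge0)\le e^{-nJ(g)}$ by Chernoff's inequality. By (B.3), all noncentral functions together contribute a negligible event.

Let $\mathcal N_n$ consist of the pairs $(\gamma,Q_g)$ with $g$ central. For these, Lemma B.1 gives $\lambda=1/2+O(\gamma_n)$. The bound on the density and (4.2), with $x_Q=2\lambda c'$, follow from

$$e^{\lambda(2s-s^2)}\le e^\lambda,\qquad e^{\lambda(2s-s^2)}=1+2\lambda s+O(\gamma_ns^2+|s|^3).$$

Finally, since $J(g)\ge I_t$, a change of measure and (B.3) give

$$\mathbb P\big(R_n(g)\ge0,\ E_{\gamma,Q_g}^c\big)\le e^{-nJ(g)}Q_g^n(E_{\gamma,Q_g}^c)\le Cn^{-11/2}\pi_n.$$

Summing over the $O(n^5)$ central functions completes the proof. □

## APPENDIX C

PROOF OF LEMMA 4.2. Since $P_n(t^2)=1+\mu_3P_n(t)+\sigma V/\sqrt n$, the inequality $W_n(t)\ge x'$, with $x'=x-w/(nx)$, is equivalent to

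$$P_n(t)\ge\mu_3x'^2/2+x'\big(1+\sigma V/\sqrt n+\mu_3^2x'^2/4\big)^{1/2}.$$

Let $y_0=x+O(x^2)$ be the right-hand side for $V=w=0$. On $\{v\le V<v+\omega\}$, this right-hand side lies between two deterministic numbers of the form

$$y=y_0+\frac{\beta_nv/2-w+o(1)}{nx},\tag{C.1}$$

uniformly in $v$ and $w$. It is therefore enough to estimate

$$\Pi=\mathbb P\big(E_0,\ P_n(t)\ge y,\ v\le V<v+\omega\big).$$

Set $z=v/\sqrt n$, $a=y-\mu_3y^2/2$ and $b=z-\sigma y^2/2$. Let $P^*$ be the probability measure with density $e^{at+bq/\sigma-\Lambda}\mathbb 1_{|t|\le N}$ with respect to $P$. The truncation changes each moment of $T$ by less than any power of $1/n$. As $a=\tilde O(\varepsilon)$ and $b=\tilde O(\varepsilon^2)$, Taylor expansion gives

$$\Lambda=\frac{a^2+b^2}2+\frac{\mu_3a^3}6+\frac{\sigma a^2b}2+\frac{(P(t^4)-3)a^4}{24}+\tilde O(\varepsilon^5).$$

In the same way, under $P^*$ the vector $(t,q/\sigma)$ has mean $(y,z)+\tilde O(\varepsilon^3)$, a covariance matrix tending to the identity, and bounded third moments. Set $\xi_1=\sqrt n(P_n(t)-y)$ and $\xi_2=V-v$. Then

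$$\Pi=e^{-n(ay+bz-\Lambda)}\,\mathbb E^*\big[e^{-\sqrt n(a\xi_1+b\xi_2)};\ \xi_1\ge0,\ 0\le\xi_2<\omega\big].\tag{C.2}$$

Since $\sqrt n\,|b|\,\omega\to0$, dropping the term $b\xi_2$ changes the expectation by a factor $1+o(1)$. The remaining integrand is an average of indicators of rectangles. By the bivariate Berry–Esseen theorem [3], the probability of any rectangle differs from its Gaussian counterpart by $O(n^{-1/2})$. The expectation in (C.2) is therefore

$$(1+o(1))\frac{\omega}{2\pi x\sqrt n}+O(n^{-1/2})\sim\frac{\omega}{2\pi x\sqrt n},\tag{C.3}$$

because $x\sqrt n\to\infty$ and $\omega/x\to\infty$.

Substituting the values of $a$ and $b$, we find a fixed polynomial $H(y)=y^2/2+O(y^3)$ such that

$$n(ay+bz-\Lambda)=nH(y)+(v-\beta_n/2)^2/2+\tilde O(\varepsilon).$$

By (C.1), $nH(y)=nH(y_0)+\beta_nv/2-w+o(1)$. The terms linear in $v$ cancel, and

$$n(ay+bz-\Lambda)=nH(y_0)+\beta_n^2/8+v^2/2-w+o(1).$$

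Together with (C.2) and (C.3), this proves the first assertion.

If $v$ and $w$ are bounded, then $P^*(t^k)=P(t^k)+xP(t^{k+1})+O(\varepsilon^2N^2)$. By (4.3), $E^c$ has tilted probability $O(n^{-6})$. Removing this event does not affect (C.3), which proves the second assertion. □

## REFERENCES

[1] BERCU, B., GASSIAT, E. and RIO, E. (2002). Concentration inequalities, large and moderate deviations for self-normalized empirical processes. *Ann. Probab.* **30** 1576–1604.

[2] BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

[3] BHATTACHARYA, R. N. and RANGA RAO, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

[4] BOROVKOV, K. (2025). On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480.

[5] DEMBO, A. and SHAO, Q. M. (2006). Large and moderate deviations for Hotelling's $T^2$-statistic. *Electron. Comm. Probab.* **11** 149–159.

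[6] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[7] FINNER, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

[8] GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

[9] JING, B. Y., SHAO, Q. M. and WANG, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

[10] KARLIN, S. and NOVIKOFF, A. (1963). Generalized convex inequalities. *Pacific J. Math.* **13** 1251–1279.

[11] LIU, S. H., SHAO, Q. M., SHI, H. and XU, J. Y. (2026). Sharp Cramér-type moderate deviation bounds for the self-normalized maximum of partial sums. arXiv:2610.21975.

[12] PILLA, R. S. and LOADER, C. (2005). Inference in perturbation models, finite mixtures and scan statistics: the volume-of-tube formula. arXiv:math/0511503.

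[13] PITERBARG, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* Amer. Math. Soc., Providence, RI.

[14] SHAO, Q. M. (1997). Self-normalized large deviations. *Ann. Probab.* **25** 285–328.

[15] VAN ZWET, W. R. (1964). *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam.

[16] WANG, Q. (2011). Refined self-normalized large deviations for independent random variables. *J. Theoret. Probab.* **24** 307–329.
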